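# Cold Start One Ad at a Time: Shadow Bidding Is Minimax Optimal up to a Constant for Per-Ad Models under Real-Time Bids and Costs

Claude

*Autonomous unpublished manuscript*

Advertising platforms learn about new ads by adding shadow bids inside an existing auction, because centrally coordinated exploration is hard to deploy. We ask how much regret this restriction costs. In our model, $K$ ads compete for $L$ slots in each of $T\ge2$ rounds. Each ad has its own click-through rate (CTR) model from an arbitrary class, and an adaptive adversary sets bids, eligibility, and ad-specific display costs. We prove that the minimax regret lies between $\Phi/304$ and $10\Phi$, where
$$\Phi=\inf_{\gamma>0}\Big\{\gamma LT+\sum_{j=1}^K B_j(\gamma,T)\Big\}$$
and $B_j$ is the value of a game in which ad $j$ alone faces posted prices. The upper bound is approached by randomized index policies: each ad bids from its own history, and the highest bids win. Shadow bidding is therefore minimax optimal within a universal constant, with no assumption on dimension, entropy, or convexity. For a platform that holds the correct posterior, we also give a deterministic shadow bid whose only parameter is $T$. When user features are unrestricted, its Bayes regret is at most a universal constant times the minimax regret, for every model class. For the stationary cold start objective of Ye et al. (2023), we obtain an upper bound only.

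*Key words:* Cold Start Problem, Online Advertising, Contextual Bandit, Index Policy, Minimax Regret

## 1. Introduction

A large advertising platform must learn the CTRs of tens of thousands of new ads at once, using the same impressions that produce its revenue. Ye et al. (2023) show that a small intervention can be very effective here. Their Shadow Bidding with Learning (SBL) algorithms leave the auction in place and raise each new ad's bid. In their field experiment, this increased the cold start success rate by more than 60%.

That design is chosen because it can be implemented, and its regret guarantee is reported as suboptimal. The theory also assumes fixed bids and one slot. In the deployed system, a controller moves the bids, filters change the set of eligible ads, and mature ads set a changing opportunity cost. Ye et al. (2023) list real-time bidding and ranking as directions for future work.

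Behind these issues lies a more basic question: **does a platform lose anything by exploring only through bids that are computed separately for each ad?** A central planner could schedule experiments across ads and let one ad's uncertainty influence another ad's traffic. Without contexts, the Gittins index theorem shows that such coordination is unnecessary in the discounted Bayesian problem. We know of no comparable minimax theorem for contextual bandits with general model classes.

We prove one. The structural assumption comes from the platform studied by Ye et al. (2023), which typically fits a separate CTR model to each ad. Our contributions are as follows.

**An Index Theorem for Contextual Bandits.** Suppose each ad has its own model, and bids, eligibility, and costs are adversarial. Then randomized index policies are minimax optimal within a universal constant (Theorem 1). The constant does not depend on the model classes, the horizon, or the numbers of ads and slots. The result covers i.i.d. and arbitrary user features, and known and unknown priors.

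**A Formula for the Cost of Market Thickness.** In the same setting, the minimax regret equals, up to constants, an expression built from $K$ single-ad games. The upper bound is a black-box reduction. The lower bound is a direct-sum theorem that applies to every centralized policy.

**A Shadow Bid without Tuning.** The *break-even rule* boosts an ad until its accumulated subsidy matches the upside that would be lost over the horizon. Given correct posteriors and unrestricted features, its Bayes regret is within a constant of the minimax regret for every class (Theorem 2).

Section 2 reviews the literature and Section 3 sets up the model. Section 4 presents the algorithms and theorems, Section 5 derives consequences, and Section 6 concludes. The proofs are in the appendices.

## 2. Literature Review

Our work draws on three literatures: learning in ad auctions, contextual bandits with general models, and index policies.

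Ye et al. (2023) obtain $\tilde O(T^{2/3}K^{1/3}d^{1/2})$ regret for shadow bidding with a prediction oracle of effective dimension $d$. Hummel and McAfee (2016) add a value-of-learning term to auction scores. Zhang and Luo (2023) study contextual pay-per-click auctions with adversarial bids. Our single-ad benchmark takes prices as given, in the spirit of the no-envy learning of Daskalakis and Syrgkanis (2016).

For general model classes, regret bounds are usually stated through a complexity measure. Examples are regression error (Foster and Rakhlin 2020), eluder dimension (Russo and Van Roy 2013), star number (Foster et al. 2020), and the decision-estimation coefficient (Foster et al. 2021). The bounds based on the last of these are separated by an estimation term, which grows with $K$ when each ad has its own model. Nearly matching bounds are known for particular classes, such as linear models with adaptive action sets (Jin 2026). We instead compare the market directly with one-armed problems. These go back to Woodroofe (1979) and to apple tasting (Helmbold et al. 2000, Raman et al. 2024). Table 1 summarizes the comparison.

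**Table 1. Optimality Guarantees**

| Work | Setting | Guarantee |
|---|---|---|
| Gittins (1979) | No contexts, known independent priors, discounting | An index policy is exactly optimal |
| Foster and Rakhlin (2020) | General classes | Optimal rate in $T$ given the entropy; possibly loose in $K$ |
| Foster et al. (2021) | General classes | Bounds differ by an estimation term |
| Raman et al. (2024) | One arm, binary classes | Minimax rates |
| This paper | Any per-ad classes, adversarial bids and costs | Index policies are optimal within a universal constant |

Weber (1992) proves the Gittins theorem through charges, and Whittle (1988) decouples arms through a common subsidy. Our parameter $\gamma$ plays a similar role for regret. The break-even rule combines the reservation value of Weitzman (1979) with rent-or-buy balancing (Karlin et al. 1988). Reservation values have been used for exploration by Xie et al. (2024) and Osband (2026). Our analysis of the rule starts from the usual decomposition of Bayes regret for optimistic indices (Russo and Van Roy 2014).

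## 3. Background and Model

### 3.1. The Real-Time Market

Let $Z$ be a countable feature set. To avoid measurability issues, all distributions have countable support. Ad $j$ has an unknown *type* $\theta_j=(c_j,\mathcal D_j)$. Here $c_j:Z\to[0,1]$ is its CTR function, and $\mathcal D_j$ is a nonempty set of distributions on $Z$ that describes its traffic. Round $t$ proceeds as follows.

1. The environment chooses a joint law for $(z_{t1},\dots,z_{tK})$ whose $j$th marginal lies in $\mathcal D_j$, and the features are drawn.
2. Having seen the features, it chooses the eligible ads. For each of them it sets a bid per click $b_{tj}\in[0,1]$ and a display cost $k_{tj}\in[0,1]$.
3. The platform sees the *offers* $(z_{tj},b_{tj},k_{tj})$ of the eligible ads only. It displays a set $S_t$ of at most $L$ of them and observes independent Bernoulli$(c_j(z_{tj}))$ clicks for $j\in S_t$.

The cost represents displaced mature-ad revenue and harm to the user experience. The environment knows the types, sees past displays and clicks, and may keep a private randomized memory.

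The value of a display is $v_{tj}=b_{tj}c_j(z_{tj})-k_{tj}$, and we set $v_{tj}=0$ for ineligible ads. We write $v^\pm=\max\{\pm v,0\}$.

### 3.2. Definition of Regret

For a policy $\pi$, types $\theta$, and environment $\mathcal E$, let
$$\mathsf{Reg}(\pi;\theta,\mathcal E)=\mathbb E\sum_{t=1}^T\Big[\max_{|S|\le L}\sum_{j\in S}v_{tj}-\sum_{j\in S_t}v_{tj}\Big].$$
The platform's knowledge of ad $j$ is a nonempty set $\mathcal P_j$ of priors over types. Define
$$\mathsf{Risk}(\pi)=\sup_{P_1\in\mathcal P_1,\dots,P_K\in\mathcal P_K}\ \mathbb E_{\theta\sim P_1\otimes\cdots\otimes P_K}\ \sup_{\mathcal E}\mathsf{Reg}(\pi;\theta,\mathcal E),\qquad R^*=\inf_\pi\mathsf{Risk}(\pi).$$

If each $\mathcal P_j$ consists of all priors on a class of types, then $R^*$ is the usual minimax regret. A singleton $\mathcal P_j$ is a known prior. A singleton $\mathcal D_j$ gives i.i.d. features. We call the features *unrestricted* if $\mathcal D_j$ always contains every distribution on $Z$.

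### 3.3. The Single-Ad Game

The single-ad game is the market with $K=L=1$. We call its cost a *price*, its policy a *learner*, and a display a *purchase*, denoted by $a_t\in\{0,1\}$. For $\gamma\ge0$ and horizon $H$, the worst-case *$\gamma$-regret* of a learner $\mathcal A$ on type $\theta$ is
$$h_{\mathcal A}(\theta;\gamma,H)=\sup_{\mathcal E}\ \mathbb E\sum_{t=1}^H\big[(v_t-\gamma)^+-a_tv_t\big].$$
Thus the clairvoyant benchmark pays a fee $\gamma$ per purchase, and the learner does not. Define
$$B_j(\gamma,H)=\inf_{\mathcal A}\sup_{P\in\mathcal P_j}\mathbb E_{\theta\sim P}\,h_{\mathcal A}(\theta;\gamma,H),\qquad \Phi=\inf_{\gamma>0}\Big\{\gamma LT+\sum_{j=1}^KB_j(\gamma,T)\Big\}.\tag{1}$$

**Lemma 1.**

*(a) $B_j(\gamma,H)$ lies in $[0,H]$. It is continuous and nonincreasing in $\gamma$, and nondecreasing and subadditive in $H$.*

*(b) The infimum defining $B_j$ is attained. For each $\epsilon>0$, there are a prior in the convex hull of $\mathcal P_j$ and an environment against which every learner has expected $\gamma$-regret at least $B_j(\gamma,H)-\epsilon$.*

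*(c) Suppose each $\mathcal P_j$ consists of all priors on a class. For each $\epsilon>0$, there are a joint prior on these classes and an environment under which every policy has expected regret at least $R^*-\epsilon$.*

## 4. Cold Start Algorithms

In an *index policy*, each eligible ad computes an index from its current offer and its own history, using independent randomness. The platform displays the ads with the $L$ highest positive indices, breaking ties by label. An ad's history includes its past offers and clicks, and the minimum bid it needed to win each past auction. Let $R^*_{\rm index}$ be the infimum of the risk over index policies.

### 4.1. Shadow Bidding Algorithms

It is tempting to let each ad run a single-ad learner and treat the competing bid as its price. This fails. Suppose an ad worth $0.1$ always bids $1$ and an ad worth $0.9$ always bids $0$. Neither has regret at the price it faces, yet the wrong ad always wins. Our first algorithm prevents this by also testing a frequent winner against its own estimate.

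> **Shadow Bidding with Independent Learners (SBL-IX)**
>
> **Parameters:** Learners $\mathcal A_1,\dots,\mathcal A_K$ and a grid $\{0,\delta,2\delta,\dots,1\}$.
>
> **Initialization:** Each learner has an empty record.
>
> **For** $t=1,\dots,T$ **do**
>
> **Step 1:** For each eligible ad $j$, let $q_j(p)$ be the probability that $\mathcal A_j$, given its record, would buy the offer $(z_{tj},b_{tj},p)$. Let $m_j$ be the largest grid point with $q_j\ge1/2$, or $0$ if there is none. On the grid, set
> $$Q_j(p)=1\ \text{ for }p\le m_j,\qquad Q_j(p)=\max_{p'\ge p}q_j(p')\ \text{ for }p>m_j.$$
> Draw a grid point $W_j$ with $\mathbb P(W_j\ge p)=Q_j(p)$. The index is $I_j=W_j-k_{tj}$.
>
> **Step 2:** Run the auction. Let $\tau_j$ be the smallest grid value of $W_j$ that is at least $m_j$ and would win a slot, holding the other indices fixed. If there is none, set $\tau_j=\infty$.
>
> **Step 3:** By a fair coin, let the test price $p$ be either (i) a maximizer of $q_j$ over grid points at least $\tau_j$, or (ii) $\max\{\tau_j,m_j+\delta\}$. If ad $j$ is ineligible or this gives no grid point, add an ineligible round to its record. Otherwise add the offer $(z_{tj},b_{tj},p)$. If the ad was displayed, then with probability $q_j(p)/Q_j(\tau_j)$ mark the offer as bought and record the click outcome. In all other cases mark it as declined.

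The number $m_j$ acts as the ad's estimated revenue per impression. The excess $W_j-m_j\ge0$ is a shadow bid, and it is zero more than half of the time. Unlike the shadow bids of Ye et al. (2023), it is random and depends on the user's features.

Our second algorithm needs no learners, but it needs a posterior.

> **Break-Even Shadow Bidding (SBL-BE)**
>
> **Parameter:** The horizon $T$.
>
> **Initialization:** Ledgers $s_j=0$.
>
> **For** $t=1,\dots,T$ **do**
>
> **Step 1:** For each eligible ad $j$, let $\mu_{tj}$ be the posterior of $c_j$ given everything observed, including the current offers. Let $y_j=b_{tj}c_j(z_{tj})$, with posterior mean $\bar y_j$. The shadow bid $\sigma_j$ is the smallest $\sigma\ge0$ such that
> $$T\cdot\mathbb E_{\mu_{tj}}(y_j-\bar y_j-\sigma)^+\le s_j+\sigma.\tag{2}$$
>
> **Step 2:** Run the auction with indices $\bar y_j+\sigma_j-k_{tj}$.
>
> **Step 3:** For each displayed ad, add $\sigma_j$ to $s_j$.

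Condition (2) can be solved by bisection. If the types are independent and the offers carry no information about them, $\mu_{tj}$ depends only on ad $j$'s own displays and clicks.

### 4.2. Analysis of the Regret Bound

**Theorem 1 (Index Theorem).** *Consider the real-time market with any $K,L\ge1$, $T\ge2$, and any $\mathcal P_1,\dots,\mathcal P_K$.*

*(a) For all learners, types, and environments, and every $\gamma\ge0$,*
$$\mathsf{Reg}(\text{SBL-IX};\theta,\mathcal E)\le(10\gamma+4\delta)LT+8\sum_{j=1}^Kh_{\mathcal A_j}(\theta_j;\gamma,T).$$

*(b) Every policy has risk at least $\Phi/304$.*

*Consequently,*
$$\Phi/304\ \le\ R^*\ \le\ R^*_{\rm index}\ \le\ 10\,\Phi.$$

The last inequality follows from (a) by taking optimal learners and letting $\delta\to0$. Part (a) rests on an inequality for auctions with independent bids (Lemma 2). For part (b), we interleave the hardest single-ad games so that valuable offers rarely compete for a slot. Any market policy then yields learners for all of these games at once.

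**Theorem 2 (Break-Even Rule).** *Let the features be unrestricted. Suppose SBL-BE computes its posteriors from the true prior and the true environment.*

*(a) Let $\mathcal P_j$ consist of all priors on a class $\mathcal F_j$ of CTR functions. For every joint prior on $\prod_j\mathcal F_j$ and every environment, the expected regret of SBL-BE is at most $5\Phi$.*

*(b) Let $\mathcal P_j=\{P_j\}$. Under the prior $\bigotimes_jP_j$ and every environment, its expected regret is at most $2+(3+2\ln(KT))\Phi$.*

By Theorem 1(b) and Lemma 1(c), no Bayesian policy improves on the guarantee in (a) by more than a universal constant, for any classes. Part (b) adapts to the prior at a logarithmic cost. In both parts, the benchmark is a worst case over environments.

## 5. Implications for Market Thickness

**Corollary 1 (Thickness).** *In the setting of Theorem 1:*

*(a) If all ads have the same $\mathcal P_j$, then $R^*/(LT)$ is within universal constants of $\inf_{\gamma>0}\{\gamma+(K/L)B_1(\gamma,T)/T\}$. This is a concave function of the number of ads per slot.*

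*(b) If two pools of ads are merged, with $L$ and $T$ unchanged, the minimax regret is at most $3040$ times the sum of their separate minimax regrets.*

The next result evaluates the bounds in two cases.

**Corollary 2 (Examples).**

*(a) Suppose ad $j$ has an online regression oracle whose expected total squared error against $c_j$ is at most $e_j$, on every adaptive sequence of at most $T$ features. Then SBL-IX can achieve regret at most $4+8\sum_j\sqrt{2Te_j}$, for every $L$.*

*(b) Suppose the features are unrestricted, and each ad has CTR $1$ on one unknown segment out of $n$ and CTR $0$ elsewhere. If $n\ge12$ and $T\ge144$, then $R^*=\Theta(\min\{LT,\,Kn,\,K\sqrt T\})$.*

Finally, consider the stationary model of Ye et al. (2023). Feature vectors are i.i.d., $L=1$, all ads are eligible, and there are no costs. With bids $b_j\in[0,1]$, rewards $\beta_j\in[0,1]$, and click totals $V_j$, the objective is
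$$\Gamma(V)=\sum_jb_jV_j+\sum_j\beta_j\min\{V_j,\alpha T\}.$$
Let $\mathsf{OPT}$ be their fluid benchmark: the best per-round objective of a fixed allocation rule when clicks are replaced by their means.

We add the usual dual update (Agrawal and Devanur 2014). Let $x_{tj}$ indicate a click on ad $j$ in round $t$. Set $\lambda_{1j}=\beta_j$, and let $\lambda_{t+1,j}$ be the projection of $\lambda_{tj}+\sqrt{K/T}\,(\alpha-x_{tj})$ onto $[0,\beta_j]$. This update also uses only ad $j$'s own data.

**Corollary 3 (Cold Start Reward).** *In the stationary model, SBL-IX with bids $(b_j+\lambda_{tj})/2$ satisfies, for every $\gamma\ge0$,*
$$T\cdot\mathsf{OPT}-\mathbb E\,\Gamma(V)\le(20\gamma+8\delta)T+16\sum_jh_{\mathcal A_j}(\theta_j;\gamma,T)+\sqrt{KT}.$$

## 6. Discussion and Conclusion

When each ad has its own model and market conditions are adversarial, central coordination of exploration improves regret by at most a constant factor. A platform can keep its auction and work on the single-ad learner.

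The results have limits. The lower bound uses adaptive eligibility and ad-specific costs, so we do not prove optimality for the stationary market of Corollary 3. It also excludes models that share parameters across ads. The constants are not optimized, an optimal single-ad learner may be expensive to compute, and advertisers' incentives are not modeled. Two natural next questions are whether Theorem 1 holds for stationary markets, and whether the ads need to observe minimum winning bids.

# Appendices

## Appendix A: Proof of Lemma 1

**Part (a).** An environment with no eligible rounds gives $h_{\mathcal A}\ge0$, and never buying gives $h_{\mathcal A}\le H$. The payoff is nonincreasing and $H$-Lipschitz in $\gamma$. Padding with ineligible rounds gives monotonicity in $H$. Running one learner and then starting another gives subadditivity, because the continuation of an environment is again an environment.

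**Part (b).** We use Theorem 2 of Fan (1953). Let $X$ be compact Hausdorff, let $Y$ be a set, and let $f(\cdot,y)$ be lower semicontinuous for each $y$. Suppose that any convex combination of two functions $f(x,\cdot)$ is bounded below by a third, and any convex combination of two functions $f(\cdot,y)$ is bounded above by a third. Then $\min_x\sup_yf=\sup_y\min_xf$.

By Kuhn (1953), every randomized learner with perfect recall is equivalent to a behavioral one, which assigns a purchase probability to each observed history and offer. Let $X$ be the set of behavioral learners. It is compact in the product topology. Let $Y$ be the set of pairs consisting of a prior in the convex hull of $\mathcal P_j$ and a type-dependent environment. Let $f$ be the expected $\gamma$-regret.

For fixed $y$, each of the finitely many action sequences induces a countably supported law of outcomes. Hence $f(\cdot,y)$ is a uniformly convergent series of polynomials, and it is continuous. Mixtures in $X$ are realized by Kuhn's theorem. A mixture in $Y$ is realized by mixing the priors and letting the environment draw the component conditionally on the type. Since $\inf_x\sup_yf=B_j(\gamma,H)$, part (b) follows.

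**Part (c).** Apply the same argument to market policies, with $Y$ the set of pairs of a joint prior and an environment. □

## Appendix B: Proof of Theorem 1(a)

### B.1. An Auction Inequality

**Lemma 2.** *Fix values $v_j$ and floors $M_j$. Let the indices $I_j\ge M_j$ be independent, with $\mathbb P(I_j>M_j)\le1/2$, and let $S$ be the set of winners. Let $C_j$ be the larger of $0$ and the $L$th highest index among the other ads, with $C_j=0$ if there are fewer than $L$ others. Put $F_j=\max\{M_j,C_j\}$. For any fixed set $S^*$ of at most $L$ ads with positive values,*
$$\sum_{j\in S^*}v_j-\mathbb E\sum_{j\in S}v_j\le2\,\mathbb E\sum_{j\in S^*}(v_j-F_j)^++2\,\mathbb E\sum_{j\in S}(F_j-v_j)^+.$$

*Proof.* We first note that a sum $X$ of independent Bernoulli variables with means at most $1/2$ satisfies
$$\mathbb P(X=x)\le1/2\quad\text{for all }x\ge1.\tag{3}$$
This holds for the empty sum. If the probability is $a\le1/2$ and we add a variable of mean $p$, it becomes at most $(1-p)a+p(1-a)\le1/2$.

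For a level $u>0$, let $G=\{j\in S^*:v_j>u\}$, and define
$$D=|G|-|\{j\in S:v_j>u\}|,\qquad U=|\{j\in G:F_j\le u\}|,\qquad O=|\{j\in S:v_j\le u<F_j\}|.$$
Since $F_j\ge0$, we have the three identities
$$\sum_{S^*}v_j-\sum_Sv_j=\int_0^\infty D\,du+\sum_Sv_j^-,$$
$$\sum_{S^*}(v_j-F_j)^+=\int_0^\infty U\,du,\qquad\sum_S(F_j-v_j)^+=\int_0^\infty O\,du+\sum_Sv_j^-.$$
It therefore suffices to prove $\mathbb ED\le2\,\mathbb E(U+O)$ at each level.

Call ad $j$ *low* if $v_j\le u$, and let $J$ be the set of low ads with $M_j\le u$. Define
$$N=|\{j:I_j>u\}|,\qquad X=|\{j\in J:I_j>u\}|,\qquad Y=|\{j\in G:I_j\le u\}|,$$
and let $x=L-(N-X)$. There are three cases.

- **$N>L$.** There are $L$ winners, all with indices above $u$, and every $C_j$ exceeds $u$. So $O$ counts all low winners, and $D\le O$. At most $N-X$ winners lie outside $J$, so $O\ge x$.
- **$N<L$.** Every ad with index above $u$ wins, so $D\le Y$. Every $C_j$ is at most $u$, and $I_j\le u$ implies $M_j\le u$. Hence $Y\le U$.
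- **$N=L$.** The winners are the ads with indices above $u$, so again $D\le Y$. Also, $D$ is at most the number of low winners. A low winner outside $J$ has $M_j>u$ and is counted by $O$. Hence $D\le X+O$.

In every case,
$$D\le U+O+\min\{X,Y\}\mathbf 1\{N=L\}.$$

Condition on the indices outside $J$. This fixes $x$ and $Y$, and $N=L$ holds exactly when $X=x$. If $x\le0$, the last term vanishes. If $x\ge1$, the first two cases show that $U+O\ge\min\{x,Y\}$ whenever $X\ne x$. By (3), that event is at least as likely as $X=x$. So the last term has expectation at most $\mathbb E(U+O)$. □

### B.2. The Reduction

**Step 1: Each record is a valid single-ad game.** Fix the types and an ad $j$. Condition on the past, the current offers, the other indices, and the coin in Step 3 of the algorithm. These determine $\tau_j$ and the test price $p$.

Since $p\ge\tau_j\ge m_j$, we have $q_j(p)\le Q_j(\tau_j)$. The ad wins with probability $Q_j(\tau_j)$, so the offer is marked as bought with probability exactly $q_j(p)$. A single-ad environment can therefore simulate the rest of the market, post the price $p$, observe the learner's decision, and then draw the remaining variables from their conditional law. Hence the expected $\gamma$-regret of record $j$ is at most $h_j:=h_{\mathcal A_j}(\theta_j;\gamma,T)$.

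Write $y_j=b_{tj}c_j(z_{tj})$ and let $a$ be the recorded decision. Define
$$\ell_{tj}=(1-a)(y_j-p-\gamma)^++a(p-y_j)^+,$$
with $\ell_{tj}=0$ in rounds recorded as ineligible. The $\gamma$-regret of the round is at least $\ell_{tj}-\gamma a$. There are at most $LT$ purchases in total, so
$$\mathbb E\sum_{t,j}\ell_{tj}\le\sum_jh_j+\gamma LT.\tag{4}$$

**Step 2: The two tests.** Condition as before, except on the coin.

Under test (i), $q_j(p)=Q_j(\tau_j)$ if $\tau_j>m_j$, and $q_j(p)\ge1/2$ if $\tau_j=m_j>0$. So the mean of $\ell_{tj}$ is at least $\frac12Q_j(\tau_j)(\tau_j-y_j)^+$. This bound is trivial if $\tau_j=0$, and an ad with $\tau_j=\infty$ cannot win.

Under test (ii), $p\le\tau_j+\delta$ and $q_j(p)<1/2$. So the mean of $\ell_{tj}$ is at least $\frac12(y_j-\tau_j-\delta-\gamma)^+$. If the test price exceeds $1$, this quantity is zero.

Averaging over the coin gives
$$\mathbb E\big[\mathbf 1\{j\in S_t\}(\tau_j-y_j)^++(y_j-\tau_j-\delta-\gamma)^+\big]\le4\,\mathbb E\ell_{tj}.\tag{5}$$

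**Step 3: Combining the bounds.** Given the past and the offers, Lemma 2 applies to the eligible ads with $M_j=m_j-k_{tj}$. An ad wins if its index exceeds $C_j$, and loses if its index is below $C_j$. So for finite $\tau_j$,
$$F_j\le\tau_j-k_{tj}\le F_j+\delta.$$
If $\tau_j=\infty$, then $v_{tj}\le1-k_{tj}\le F_j$. It follows that $(F_j-v_{tj})^+\le(\tau_j-y_j)^+$ for every winner, and that
$$(v_{tj}-F_j)^+\le(y_j-\tau_j-\delta-\gamma)^++\gamma+2\delta$$
for every eligible ad. By Lemma 2 and (5), the expected regret in round $t$ is at most
$$2L(\gamma+2\delta)+8\sum_j\mathbb E\ell_{tj}.$$
Summing over $t$ and applying (4) completes the proof. □

## Appendix C: Proof of Theorem 1(b)

### C.1. Construction of the Market

Let $H=\lfloor T/2\rfloor$. Since $T\le3H$, Lemma 1(a) gives $B_j(\gamma,T)\le3B_j(\gamma,H)$. If $\sum_jB_j(0,H)=0$, then $\Phi=0$ and there is nothing to prove. Otherwise, continuity gives a $\gamma>0$ such that, writing $B_j=B_j(\gamma,H)$,
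$$B:=\sum_jB_j=\gamma LT/16.\tag{6}$$
Then $\Phi\le19B$. It suffices to show that every policy $\pi$ has risk at least $B/16$. We may take $\pi$ to be behavioral.

Fix $\epsilon>0$. Let *game $j$* be the prior and environment from Lemma 1(b), and draw the types independently. Let $h_j(\theta_j)\ge0$ be the worst-case $\gamma$-regret of an optimal $H$-round learner, so that $\mathbb Eh_j(\theta_j)\le B_j$.

Call an offer *hot* if its value exceeds $\gamma$. The *transcript* of game $j$ lists its offers, purchases, and clicks so far. Given the transcript, let $\psi_j$ be the probability that the next offer is hot, and let $\bar h_j$ be the mean of $h_j(\theta_j)$. Neither depends on the learner. A game is *live* if it has not been halted and has played fewer than $H$ rounds. Each market round has three stages.

1. **Scheduling.** Examine the live games in decreasing order of $\psi_j$. Halt the examined game permanently with probability $\gamma\psi_j/(\gamma\psi_j+\bar h_j)$, where $0/0=0$. Otherwise schedule it. Stop once the scheduled $\psi_j$ sum to at least $L/4$, or when no games remain.
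2. **Play.** Each scheduled game generates its next round, with its price used as the display cost. All other ads are ineligible. Let $d_j$ indicate that $\pi$ displays ad $j$.
3. **Feedback.** Let $\Omega_j$ be the event that at most $L-1$ offers other than $j$'s are hot. For each eligible $j$, redraw the other offers from their conditional law given the public past (defined next) and $\Omega_j$. Rerun $\pi$ on these offers and $j$'s actual offer, and let $d_j'$ indicate that it would display $j$. Game $j$ registers the decision $a_j=\max\{d_j,d_j'\}$. If $a_j>d_j$, the environment draws the click privately.

The *public past* consists of the transcripts, the scheduling decisions, and all earlier displays and redraws. It determines what $\pi$ has observed before the current offers.

Scheduling, displays, and redraws depend on hidden variables only through public ones. The joint probability thus factors into one term per game and a public term. So, given the public past, the hidden states of the games are independent, and each has the posterior determined by its own transcript.

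Either one game is scheduled alone, or every scheduled $\psi_j$ is below $L/4$ and their sum is below $L/2$. By Markov's inequality,
$$\mathbb P(\Omega_j\mid\text{public past})\ge1/2.\tag{7}$$

Let $R$ be the expected regret of $\pi$ in this market. The expectation in the definition of risk is linear in each prior, so $R\le\mathsf{Risk}(\pi)$.

### C.2. Comparing the Market with the Games

Let $r$ be the regret of one market round, and let $N$ be the number of hot offers. We claim that
$$r\ge\sum_jd_jv_j^-+\sum_j(1-d_j)(v_j-\gamma)^+\mathbf 1_{\Omega_j},\tag{8}$$
$$r+\sum_jd_j\min\{v_j^+,\gamma\}\ge\gamma\min\{L,N\}.\tag{9}$$

For (8), first remove the displayed ads of negative value. If $N>L$, the second sum vanishes. If $N\le L$, insert each missing hot ad, evicting a non-hot ad when the slots are full. Each insertion gains at least $v_j-\gamma$.

For (9), take $\min\{L,N\}$ hot ads that include all displayed hot ads. Their total value is at least $\gamma\min\{L,N\}+\sum_jd_j(v_j-\gamma)^+$. Then use $v\le(v-\gamma)^++\min\{v^+,\gamma\}$.

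The $\gamma$-regret of one round of a game is
$$\big[(1-a)(v-\gamma)^++av^-\big]-a\min\{v^+,\gamma\}.$$
Let $\mathsf{Loss}$ and $\mathsf{Credit}$ be the expected totals of the bracket and of the subtracted term, over all games and all rounds played in the market. If $\rho_j$ is the expected $\gamma$-regret of game $j$ in these rounds, then
$$\sum_j\rho_j=\mathsf{Loss}-\mathsf{Credit}.$$

By conditional independence, $(v_j,d_j')$ has the law of $(v_j,d_j)$ conditioned on $\Omega_j$. Given the public past, (7) therefore yields
$$\mathbb E(1-a_j)(v_j-\gamma)^+\le2\,\mathbb E(1-d_j)(v_j-\gamma)^+\mathbf 1_{\Omega_j},\qquad\mathbb Ea_jv_j^-\le3\,\mathbb Ed_jv_j^-.$$
Together with (8), this gives
$$\mathsf{Loss}\le3R.\tag{10}$$

Let $\Lambda_j$ be the sum of $\psi_j$ over the rounds in which game $j$ is scheduled. We have $\min\{L,N\}\ge\sum_j\mathbf 1\{j\text{ is hot}\}\mathbf 1_{\Omega_j}$. Combining (7), (9), conditional independence, and $d_j\le a_j$, we obtain
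$$\gamma\sum_j\mathbb E\Lambda_j\le2R+2\,\mathsf{Credit}.\tag{11}$$

### C.3. Games That End Early

Each time game $j$ is examined, the expected increase in $\gamma\Lambda_j$ is $\gamma\psi_j\bar h_j/(\gamma\psi_j+\bar h_j)$. This equals $\bar h_j$ times the halting probability. Summing over examinations,
$$\gamma\,\mathbb E\Lambda_j=\mathbb E\big[h_j(\theta_j)\mathbf 1\{j\text{ is halted}\}\big]\le B_j.\tag{12}$$
By conditional independence, (12) also holds conditionally on $\theta_i$ for any $i\ne j$.

Suppose game $j$ is still live after round $T$. Then it was passed over in at least $T/2$ rounds, so $\sum_{i\ne j}\Lambda_i\ge LT/8$. By Markov's inequality, (12), and (6),
$$\mathbb P(j\text{ is still live}\mid\theta_j)\le\frac{8B}{\gamma LT}=\frac12.\tag{13}$$

Now define a learner for game $j$. It privately simulates $\pi$, the scheduler, and all other games, and it plays $a_j$. This requires only the transcript of game $j$ and its current offer. If the game is halted, or is still live after round $T$, the learner starts a fresh copy of the optimal learner for the remaining rounds. Those rounds have conditional expected $\gamma$-regret at most $h_j(\theta_j)$. Lemma 1(b) gives
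$$B_j-\epsilon\le\rho_j+\mathbb E\big[h_j(\theta_j)\mathbf 1\{j\text{ is halted or still live}\}\big].\tag{14}$$

We use (14) twice. First, its last term is at most $B_j$. So $\rho_j\ge-\epsilon$, and therefore $\mathsf{Credit}\le\mathsf{Loss}+K\epsilon$.

Second, by (12) and (13), its last term is at most $\gamma\mathbb E\Lambda_j+B_j/2$. Summing over $j$ and using (11) and (10),
$$\frac B2-K\epsilon\le\mathsf{Loss}-\mathsf{Credit}+2R+2\,\mathsf{Credit}\le2\,\mathsf{Loss}+2R+K\epsilon\le8R+K\epsilon.$$
Letting $\epsilon\to0$ gives $\mathsf{Risk}(\pi)\ge B/16\ge\Phi/304$. □

## Appendix D: Proof of Theorem 2

Fix $\gamma>0$. For a prior $\mu$ on CTR functions, let $\mathcal V_n(\mu)$ be the single-ad value in (1) with $\mathcal P=\{\mu\}$, horizon $n$, and unrestricted features. Put $\bar{\mathcal V}=T^{-1}\sum_{n=0}^{T-1}\mathcal V_n$, so that $0\le\bar{\mathcal V}\le\mathcal V_T\le T$.

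Each $\mathcal V_n$ is an infimum of linear functions of $\mu$. It is therefore a supermartingale along any sequence of posteriors. Let $\mu^z$ be the random posterior after one click outcome is observed at $z$, and define
$$D(\mu,z)=\bar{\mathcal V}(\mu)-\mathbb E\bar{\mathcal V}(\mu^z)\in[0,\mathcal V_T(\mu)].$$

**Lemma 3.** *For $y=b\,c(z)$ with $b\in[0,1]$ and mean $\bar y$ under $\mu$,*
$$T\cdot\mathbb E_\mu\big(y-\bar y-\gamma-D(\mu,z)\big)^+\le\mathcal V_T(\mu).$$

*Proof.* The left side is largest at $b=1$, so take $b=1$. An environment can offer $(z,1,p)$ in the first round, whatever the type, and then play a worst-case continuation. Considering the learner's two choices gives
$$\mathcal V_{n+1}(\mu)\ge\mathbb E(y-p-\gamma)^++\min\big\{\mathcal V_n(\mu),\ p-\bar y+\mathbb E\mathcal V_n(\mu^z)\big\}.$$
Let $D_n=\mathcal V_n(\mu)-\mathbb E\mathcal V_n(\mu^z)\ge0$, and take $p=\bar y+D_n$. Then
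$$\mathcal V_{n+1}(\mu)-\mathcal V_n(\mu)\ge\mathbb E(y-\bar y-\gamma-D_n)^+.$$
If this $p$ exceeds $1$, the right side is zero and the inequality follows from monotonicity in $n$. Sum over $n<T$ and apply Jensen's inequality. □

**Step 1: The ledger.** Let $\mu_{0j}$ be the prior of $c_j$. Write $D_{tj}=D(\mu_{tj},z_{tj})$ and $Y_j=\max_t\mathcal V_T(\mu_{tj})$. Let $n_j$ be the number of displays of ad $j$, and let $s_j^{\rm end}$ be its final ledger.

If $\sigma_j>\gamma+D_{tj}$, then (2) holds with equality, and Lemma 3 gives $s_j+\sigma_j\le Y_j$. After the last display of this kind, each further display adds at most $\gamma+D_{tj}$ to the ledger.

The nonnegative supermartingale $\bar{\mathcal V}(\mu_{tj})$ falls in expectation by at least $D_{tj}$ at each display. So the sum of $D_{tj}$ over displays has mean at most $\mathcal V_T(\mu_{0j})$. Therefore
$$\mathbb Es_j^{\rm end}\le\mathbb EY_j+\gamma\,\mathbb En_j+\mathcal V_T(\mu_{0j}).\tag{15}$$

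**Step 2: The regret.** The auction maximizes the sum of the displayed indices. The regret of a round is thus at most
$$\gamma L+\sum_{j\text{ eligible}}(y_j-\bar y_j-\sigma_j-\gamma)^++\sum_{j\in S_t}(\bar y_j+\sigma_j-y_j).$$
Over all rounds, the last sum has mean $\sum_j\mathbb Es_j^{\rm end}$. For the middle sum, we have
$$T\cdot\mathbb E_{\mu_{tj}}(y_j-\bar y_j-\sigma_j-\gamma)^+\le s_j+\mathcal V_T(\mu_{tj}).$$
This follows from Lemma 3 if $\sigma_j\ge D_{tj}$, and from (2) if $\sigma_j<D_{tj}$. Summing over rounds and using (15), the expected regret is at most
$$\gamma LT+\sum_j\big[2\,\mathbb Es_j^{\rm end}+\mathcal V_T(\mu_{0j})\big]\le3\gamma LT+\sum_j\big[2\,\mathbb EY_j+3\mathcal V_T(\mu_{0j})\big].\tag{16}$$

**Step 3: The two cases.** In part (a), every posterior is supported on $\mathcal F_j$. So both $Y_j$ and $\mathcal V_T(\mu_{0j})$ are at most $B_j(\gamma,T)$.

In part (b), $\mathcal V_T(\mu_{0j})=B_j(\gamma,T)$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(Y_j\ge x)\le B_j(\gamma,T)/x$. Since $Y_j\le T$,
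$$\mathbb EY_j\le1/K+B_j(\gamma,T)\ln(KT).$$

The algorithm does not depend on $\gamma$, so optimizing (16) over $\gamma$ proves both parts. □

## Appendix E: Proofs of the Corollaries

**Proof of Corollary 1.** Part (a) is Theorem 1 divided by $LT$, and an infimum of affine functions is concave. For part (b), evaluate (1) for the merged pool at the larger of the two pools' choices of $\gamma$. This shows that $\Phi$ is subadditive over pools, and Theorem 1 gives the claim. □

**Proof of Corollary 2(a).** We use the inverse-gap rule of Abe and Long (1999) and Foster and Rakhlin (2020) for one ad. Let $\hat y$ be the bid times the oracle's prediction, and put $g=p-\hat y$ and $e=y-\hat y$. Buy with probability $q=1/(1+\eta g^+)$, and train the oracle on the purchases.

Use $|e|\le1/(\eta q)+\eta qe^2/4$ in the first two cases below, and $|e|\le1/\eta+\eta e^2/4$ in the third.

- If $g\le0$, the regret of the round is at most $|e|$.
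- If $0<g\le e$, it is at most $e-g$.
- If $g>0$ and $e<g$, it is at most $qg+q|e|$.

In each case it is at most $2/\eta+\eta qe^2/4$. The total $0$-regret is thus at most $2T/\eta+\eta e_j/4$, whose infimum over $\eta$ is $\sqrt{2Te_j}$. (If $e_j=0$, buy exactly when $g\le0$.) Apply Theorem 1(a) with $\gamma=0$ and $\delta=1/(LT)$. □

**Proof of Corollary 2(b).** Let $m=\min\{n,\lfloor\sqrt T\rfloor\}\ge12$. Buying each segment once, until the good one is found, costs at most $n$. Buying with probability $1/\sqrt T$ until the first click costs at most $2\sqrt T$. Also $B_j(1,T)=0$. Hence $\Phi\le\min\{LT,4Km\}$.

For the lower bound, let $\gamma\le1/4$ and draw the good segment uniformly from $\{1,\dots,m\}$. Offer these segments in order, with bid $1$ and price $1/2$. Repeat each until it is bought or has been offered $m$ times. For a deterministic learner, let $J$ be the set of segments it buys when it sees no clicks.

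Buying the good segment lowers the $\gamma$-regret by at most $1/4$. If $|J|\le m/2$, missing it costs at least $m/8$ in expectation. Otherwise, the purchases that precede it cost
$$\frac12\sum_{i\in J}\frac{m-i}{m}\ge\frac{m-2}{16}$$
in expectation. So $B_j(\gamma,T)\ge(m-6)/16\ge m/32$, and $\Phi\ge\min\{LT/4,Km/32\}$. Theorem 1 completes the proof. □

**Proof of Corollary 3.** For $\lambda\in\prod_j[0,\beta_j]$, define
$$f_t(\lambda)=\sum_j\big[(b_j+\lambda_j)x_{tj}+\alpha(\beta_j-\lambda_j)\big].$$
Then $\Gamma(V)=\min_\lambda\sum_tf_t(\lambda)$. For each fixed $\lambda$, weak duality gives
$$\mathsf{OPT}\le\mathbb E\max_j(b_j+\lambda_j)c_j(z_j)+\alpha\sum_j(\beta_j-\lambda_j).$$
The vector $\lambda_t$ depends only on the past, so the modified bids define a real-time environment. If $\mathsf{Reg}$ is the regret of SBL-IX in it, then
$$T\cdot\mathsf{OPT}-\mathbb E\sum_tf_t(\lambda_t)\le2\,\mathsf{Reg}.\tag{17}$$

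Let $\eta=\sqrt{K/T}$ and $\Delta_t=\lambda_t-\lambda_{t+1}$. The optimality condition for the projection gives
$$f_t(\lambda_{t+1})-f_t(\lambda)\le\frac{\|\lambda-\lambda_t\|^2-\|\lambda-\lambda_{t+1}\|^2-\|\Delta_t\|^2}{2\eta}.$$
Since $\|x_t\|\le1$, we also have
$$f_t(\lambda_t)-f_t(\lambda_{t+1})\le\frac\eta2+\frac{\|\Delta_t\|^2}{2\eta}-\alpha\sum_j\Delta_{tj}.$$
Add the two inequalities and sum over $t$. Because $\lambda_1=\beta$, we have $\sum_t\Delta_{tj}\ge0$. Hence
$$\sum_tf_t(\lambda_t)-\Gamma(V)\le\frac K{2\eta}+\frac{\eta T}2=\sqrt{KT}.$$
Combining this with (17) and Theorem 1(a) proves the corollary. □
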